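# Counting Proxies in the Presence of Hinges: Dynkin Diagrams and Undecidability in Linear Proximal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear proximal regression has a simple order condition: each proxy block should be at least as large as the confounder. We ask what replaces it when a diagram contains hinges, that is, variables that are colliders on one path and mediators on another. We study generic identification from covariances in acyclic linear models with scalar and vector-valued nodes.

For networks in which every proxy has its own hinge and the uncorrelated pairs of proxy errors form a bipartite graph, we compute the identified set exactly. A rule based on adding and comparing block sizes describes when all hinge effects are identified if and only if this graph is a disjoint union of Dynkin diagrams of types A, D and E.

For general diagrams we prove undecidability. With one proxied confounder and correlated errors, the confounder dimensions for which some observed block sizes identify a scalar effect can form any recursively enumerable set. It is also undecidable whether the usual order condition suffices. With independent errors and several hidden blocks, it is undecidable whether the effect is identified for all hidden dimensions, even if every observed node is a scalar or a sufficiently large clean proxy. Neither of the last two questions has a sound and complete calculus.

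**Keywords:** Proximal causal inference, Linear structural causal models, Causal identification, Quiver representations, Undecidability

## 1. Introduction

Proximal methods remove unobserved confounding with two blocks of proxies (Kuroki and Pearl, 2014; Miao et al., 2018). In the standard linear diagram, it is generically enough that each block has at least as many coordinates as the confounder. Drazkowski (2026) showed that the usual moment equations break down in the presence of a *hinge*, which causes bias whether it is ignored or conditioned on. His remedy treats the hinge as a nuisance regressor and pays for it with a stronger rank condition. He leaves more complex graphs for future work. Is there a criterion that takes a diagram and says how large its blocks have to be?

There are reasons to expect one. Without restrictions on mechanisms or hidden variables, the do-calculus is complete (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), also when nodes stand for clusters of variables (Anand et al., 2023). In linear models of given dimensions, identification is decidable (Dörfler et al., 2024).

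We show that no such criterion exists in general. Enlarging a block supplies new moments, but it also adds unknown coefficients. When hinges act on both sides of a moment equation, this trade-off can multiply integers. Appendix A discusses related work.

**Examples** Write $M_{ab}=\operatorname{cov}(a,b)$, and let $W$ and $Z$ be proxies with uncorrelated errors.

(a) *One hinge.* If only $W$ has a hinge $H_W$ as a parent, its effect solves $M_{WZ}=A_WM_{H_WZ}$. Generically the solution is unique exactly when $d_{H_W}\le d_Z$.

(b) *Opposed hinges.* If $Z$ also has a hinge, uncorrelated with the first, then $M_{WZ}=A_WM_{H_WZ}+M_{WH_Z}A_Z^\top$. The unknown matrices now act from both sides.

(c) *A cycle.* Link four proxies in a cycle of such equations. For block sizes that depend linearly on integers $b,p,q$, the hinge effects are identified exactly when $b(q+1)\le p$.

**Contributions.**

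1. **Two-sided nuisance regression.** For networks of opposed hinges, a linear moment system gives the exact identified set. A counting rule exists exactly for Dynkin graphs. (Section 3)
2. **Arbitrary dimension requirements.** With one proxied confounder and correlated errors, the confounder dimensions that can be handled form an arbitrary recursively enumerable set. Sufficiency of the usual order condition is undecidable. (Section 4.1)
3. **No complete calculus.** With independent errors and several hidden blocks, identification for all hidden dimensions is undecidable and has no complete calculus, even with large clean proxies. (Section 4.2)

## 2. Linear Diagrams with Vector-Valued Nodes

This section fixes the model. All proofs are in Appendix B.

**Setup** A *diagram* has finitely many nodes, acyclic directed edges, and bidirected edges. Some nodes are hidden, and some are declared scalar. Two nodes are *joined* if there is a bidirected edge between them. A pair of distinct nodes that is not joined is an *exclusion*.

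A *dimension vector* $d$ gives each node $v$ a positive size $d_v$, with $d_v=1$ for scalar nodes. For a set $B$ of nodes, $d_B$ is the total size. The centered variables satisfy

$$v=\sum_{u\to v}A_{vu}\,u+\varepsilon_v .\tag{1}$$

The noise covariance $\Psi$ is positive definite, with $\Psi_{vw}=0$ at every exclusion. The parameter $\theta=(A,\Psi)$ ranges over an open subset of a Euclidean space. Outside Section 3, the target is $\beta=A_{YX}$, for an observed scalar treatment $X$ and an observed scalar outcome $Y$.

**Definition 1 (Identification)** *Two parameters with the same dimension vector are* compatible *if they give the same observed covariance. A coefficient is* identified at $d$ *if, for almost every $\theta$, all parameters compatible with $\theta$ agree on it.*

**Definition 2 (Proximal diagrams and counting rules)** *A* proximal diagram *has a single hidden node $U$, which has no parents, is joined to no node, and has exactly the children $X,Y,Z,W$. Its* order condition *is $\min(d_Z,d_W)\ge d_U$. A* counting rule *is a formula of Presburger arithmetic in the block sizes. It may use addition, comparison, constants, logical connectives and quantifiers over integers.*

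Bidirected edges represent further confounders of unrestricted dimension. They correspond to the bypass mechanisms of Drazkowski (2026).

**Intuition** A candidate set of coefficients is acceptable if its residuals have the covariance pattern that the diagram prescribes. Let $\mathrm{pa}(v)$ stack the *observed* parents of an observed node $v$, and let $A_v$ collect their coefficients. For a candidate $A'_v=A_v-D_v$, the true and candidate residuals are

$$\xi_v=v-A_v\,\mathrm{pa}(v),\qquad \xi'_v=\xi_v+D_v\,\mathrm{pa}(v).$$

In a proximal diagram, the *loadings* are $\gamma_v=A_{vU}\Psi_{UU}^{1/2}$. They have $d_U$ columns and vanish unless $v$ is a child of $U$.

**Lemma 3 (Compatible coefficients)** *In a proximal diagram, $(A'_v)$ extends to a compatible parameter if and only if, for some loadings $\gamma'$, the matrix $\operatorname{cov}(\xi')-\gamma'\gamma'^\top$ is positive definite and vanishes at all exclusions. In a diagram without hidden nodes, the condition is $\operatorname{cov}(\xi'_v,\xi'_w)=0$ at all exclusions.*

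## 3. Opposed Hinges

In this section the targets are the hinge effects, and blocks of size zero are allowed.

**Definition 4 (Hinge network)** *Let $\Gamma$ be a simple bipartite graph. Its* hinge network *has an observed node for each vertex $v$. The only parent of $v$ is its own observed, parentless hinge $H_v$. The exclusions are the edges of $\Gamma$ and all pairs of distinct hinges.*

**Intuition** For an edge $vw$, the node $H_v$ is a mediator on $w\leftrightarrow H_v\to v$ and a collider on $w\leftrightarrow H_v\leftrightarrow v$. The node $H_w$ plays the same roles in the opposite direction. Generically every node is correlated with $\varepsilon_v$, so there is no instrument. What remains is the moment system

$$M_{vw}=A_v\,M_{H_vw}+M_{vH_w}\,A_w^\top\qquad(vw\in\Gamma).\tag{2}$$

### 3.1. Two-sided nuisance regression

Orient all edges from one side of $\Gamma$ to the other, and write $j$ for tails and $i$ for heads. A *representation* $P$ of this directed graph, or *quiver*, consists of vector spaces $P_v$ and linear maps $P_{ij}:P_j\to P_i$. The space $\operatorname{Hom}(P,Q)$ consists of the families of linear maps $f_v:P_v\to Q_v$ with

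$$f_iP_{ij}=Q_{ij}f_j\qquad\text{on every edge.}\tag{3}$$

The observed covariance defines two representations:

$$P_i=\mathbb R^{d_{H_i}},\quad P_j=\mathbb R^{d_j},\quad P_{ij}=M_{H_ij};\qquad Q_i=\mathbb R^{d_i},\quad Q_j=\mathbb R^{d_{H_j}},\quad Q_{ij}=-M_{iH_j}.$$

**Theorem 5 (Exact identified set)** *In a hinge network, at every $\theta$, the compatible hinge effects are exactly the solutions of (2). They are the matrices $A_v-D_v$ for which $f_i=D_i$ and $f_j=D_j^\top$ define an element of $\operatorname{Hom}(P,Q)$. All hinge effects are identified at $d$ if and only if some pair of complex representations with these dimensions has $\operatorname{Hom}=0$.*

### 3.2. When counting suffices

**Theorem 6 (Dynkin classification)** *The set of dimension vectors at which all hinge effects of a hinge network are identified is described by a counting rule if and only if every component of $\Gamma$ is a Dynkin diagram of type $\mathsf A_n$, $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$ or $\mathsf E_8$.*

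The smallest bipartite graph outside this list is the four-cycle. Its threshold is the source of multiplication in Section 4.

**Lemma 7 (The four-cycle multiplies)** *Let $\Gamma$ have the edges $13,14,23,24$. Let $p,q\ge0$ and $b,e\ge1$ be integers with $\min(b,e)=1$, and put*

$$d_{H_1}=d_{H_2}=d_3=p+b,\quad d_4=p,\qquad d_1=d_2=d_{H_3}=q+e,\quad d_{H_4}=q.\tag{4}$$

*Then all hinge effects are identified if and only if $b(q+e)\le pe$.*

## 4. General Diagrams

**Intuition** The treatment bridge of Drazkowski (2026) produces a residual $V=X-\Pi Z$ that is free of $U$. This gives one equation for $\beta$. Each hinge that enters $Y$ and is correlated with $V$ adds an unknown to that equation, so it needs an instrument of its own. We offer it the residuals of auxiliary regressions, which we call *tests*. A residual can be used only when its regression is identified, and this depends on an inequality between block sizes. Instrumental variables give linear inequalities, and Lemma 7 gives products. With one hinge per test, every inequality must hold. With a single hinge for all tests, one inequality is enough.

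### 4.1. One proxied confounder

**Theorem 8 (Arbitrary dimension requirements)**

1. *From a program enumerating a set $\mathcal E$ of positive integers, one can compute a proximal diagram with*
$$\{d_U:\ \beta\text{ is identified at }d\}=\mathcal E .$$
2. *From a program, one can compute a proximal diagram such that $\beta$ is identified at every $d$ satisfying the order condition if and only if the program does not halt.*

*These diagrams use bidirected edges and additional scalar nodes. The only descendant of $X$ is $Y$, so $\beta$ is also the total effect. Whenever $\beta$ is not identified at $d$, an interval of values is compatible with almost every $\theta$.*

For instance, one fixed diagram can identify the effect exactly when the dimension of the confounder is prime.

A *calculus* is any system of rules whose derivations can be checked by an algorithm. The classes $\Sigma^0_1,\Pi^0_1,\Pi^0_2$ are those of the arithmetical hierarchy (Soare, 1987). Problems complete for any of them are undecidable.

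**Corollary 9** *Consider three questions about a proximal diagram.*

- *(Q1) Is $\beta$ identified whenever the order condition holds?*
- *(Q2) Is $\beta$ identified at some dimension vector?*
- *(Q3) For every value of $d_U$, is $\beta$ identified for some sizes of the observed blocks?*

*They are complete for $\Pi^0_1$, $\Sigma^0_1$ and $\Pi^0_2$, respectively. No calculus derives exactly the positive instances of (Q1), or of (Q3). Moreover, there is a fixed proximal diagram in which the least total observed size that identifies $\beta$, where it exists, is not bounded by any computable function of $d_U$.*

### 4.2. Independent errors and clean proxies

In an application the observed sizes are given, and it is the hidden dimensions that are in doubt. One may also prefer to model every confounder explicitly. Undecidability survives both changes. A *clean proxy* is an observed node with no children whose only parent is hidden.

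**Theorem 10 (Hidden dimensions alone)** *Consider diagrams without bidirected edges in which every observed node is scalar or a clean proxy. Several hidden nodes are allowed, and not all of them need have clean proxies. It is $\Pi^0_1$-complete to decide whether $\beta$ is identified at every $d$ in which each non-scalar clean proxy is at least as large as its parent. In particular, no calculus derives exactly the positive instances.*

### 4.3. Remarks

**What remains decidable.** For one given $d$, identification is decidable. The results concern statements that cover all dimensions at once, as graphical criteria and order conditions do.

**The obstruction is generic.** In Theorem 8 the effect is either found by solving linear moment equations or is not even locally identified. The theorem therefore also holds for rational and for local generic identification.

**Noise distributions.** Our identification arguments need only second moments. For Gaussian noise, compatible parameters give the same observed law. Higher moments of non-Gaussian noise may identify more.

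## 5. Discussion

Nuisance adjustment repairs a hinge by spending a number of proxy dimensions that can be counted. For networks of opposed hinges, such counting is possible exactly in the Dynkin case. For arbitrary linear diagrams, no extension of nuisance adjustment can yield a complete criterion that is valid across dimensions.

Complete results must therefore restrict the diagram or fix the dimensions. Our diagrams are large and built for the reduction. We do not settle the case of a single hidden confounder with independent errors, where a complete criterion may well exist.

## References

T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

R. F. Barber, M. Drton, N. Sturma, and L. Weihs. Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50, 2022.

B. Chen, J. Pearl, and E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. *IJCAI*, 2016.

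W. Crawley-Boevey. *Lectures on representations of quivers*. Lecture notes, Oxford, 1992.

H. Derksen and V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM Journal on Applied Algebra and Geometry*, 5, 2021.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

H. Drazkowski. Beware of hinges in proximal variables regression: Adjusting for colliding-mediators with nuisance PV. *Conference on Causal Learning and Reasoning*, 2026.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40, 2012.

P. Gabriel. Unzerlegbare Darstellungen I. *Manuscripta Mathematica*, 6, 1972.

S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16, 1966.

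J. A. Hausman and W. E. Taylor. Identification in linear simultaneous equations models with covariance restrictions: An instrumental variables interpretation. *Econometrica*, 51, 1983.

T. Hochsprung, N. Sturma, J. Runge, M. Drton, and A. Gerhardus. Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105, 2026.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69, 2023.

Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

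A. Schofield. General representations of quivers. *Proceedings of the London Mathematical Society*, 65, 1992.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

I. Shpitser, Z. Wood-Doughty, and E. J. Tchetgen Tchetgen. The proximal ID algorithm. *Journal of Machine Learning Research*, 24, 2023.

R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

N. Thams, R. Søndergaard, S. Weichwald, and J. Peters. Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. *Journal of Machine Learning Research*, 25, 2024.

B. van der Zander, M. Wienöbst, M. Bläser, and M. Liśkiewicz. Identification in tree-shaped linear structural causal models. *AISTATS*, 2022.

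## Appendix A. Related work

**Hinges and nuisance adjustment.** Hinges and the linear treatment bridge come from Drazkowski (2026), who adapts the nuisance instruments of Thams et al. (2024). Lemma 11 below is a form of his bridge argument. The proximal ID algorithm (Shpitser et al., 2023) gives sufficient conditions in nonparametric models, which we do not study.

**Criteria for scalar linear models.** The half-trek criterion and its extensions give sufficient conditions for generic identification (Foygel et al., 2012; Barber et al., 2022; Hochsprung et al., 2026). Lemma 3 is standard in this literature. The use of identified residuals as instruments appears in Hausman and Taylor (1983) and Chen et al. (2016). Van der Zander et al. (2022) identify effects from cycles of exclusions, and (2) is a matrix version of a special case of their equations.

**Complexity.** The closest work is Dörfler et al. (2024). For scalar nodes, they decide generic identification in polynomial space and show that identification from a given covariance matrix is $\forall\mathbb R$-hard. Their reduction also uses private parents and few exclusions, and it encodes real equations in chosen covariance entries. Our entries are generic, and integer equations are encoded in the dimensions. Li (2023) proves that conditional independence implication is undecidable. That problem concerns all discrete distributions, including nongeneric ones.

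**Quivers.** The representation theory we use is classical (Gabriel, 1972; Crawley-Boevey, 1992). The representations in the proof of Lemma 7 are Kronecker's singular pencils. Schofield (1992) gives a recursion for the generic dimension of $\operatorname{Hom}$, which by Theorem 5 applies to every hinge network. Derksen and Makam (2021) use quivers to find sample size thresholds in matrix normal models.

## Appendix B. Proofs

**Notation and preliminaries.** We use three standard facts.

**(F1)** A matrix with real polynomial entries has constant rank outside the zero set of a nonzero polynomial. This rank is its maximum over all complex arguments.

**(F2)** If the image of a polynomial map has nonempty interior, then null sets have null preimages.

**(F3)** Given a diagram and $d$, identification at $d$ is decidable. Indeed, the parameters that admit a compatible parameter with a different $\beta$ form a semialgebraic set. It is null exactly when its interior is empty, which can be decided (Tarski, 1951).

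### B.1. Proofs for Section 2

**Proof of Lemma 3.** Stack the observed nodes into $O$, and let $A'$ be the candidate coefficient matrix among them. Then $\xi'=(\mathrm{Id}-A')O$, and $\mathrm{Id}-A'$ is invertible by acyclicity. A parameter with coefficients $A'$, loadings $\gamma'$ and observed noise covariance $\Psi'$ gives the observed covariance

$$(\mathrm{Id}-A')^{-1}(\Psi'+\gamma'\gamma'^\top)(\mathrm{Id}-A')^{-\top}.$$

This equals $\operatorname{cov}(O)$ exactly when $\Psi'=\operatorname{cov}(\xi')-\gamma'\gamma'^\top$. Without hidden nodes there is no $\gamma'$, and positive definiteness is automatic. ∎

### B.2. Proofs for Section 3

**Proof of Theorem 5.** Apply Lemma 3. Exclusions between hinges hold automatically, because hinges have no parents. For an edge $vw$ we have $M_{H_vH_w}=0$ and $M_{H_vw}=\Psi_{H_vw}$. Expanding $\operatorname{cov}(\xi'_v,\xi'_w)=0$ in terms of $A'$ gives (2). Expanding it in terms of $D$ gives

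$$D_v\Psi_{H_vw}+\Psi_{vH_w}D_w^\top=0,\tag{5}$$

which is (3). The coefficients of these equations are distinct free blocks of $\Psi$, so the last claim follows from (F1). ∎

For vectors $\alpha,\alpha'$ indexed by the vertices, put

$$\langle\alpha,\alpha'\rangle=\sum_v\alpha_v\alpha'_v-\sum_{j\to i}\alpha_j\alpha'_i .$$

Then $\langle\dim P,\dim Q\rangle$ is the number of unknowns in (3) minus the number of equations.

**Proof of Lemma 7.** Orient the edges from $3,4$ to $1,2$.

*Step 1: a sequence of representations.* For $n\ge0$, let $L_n$ have the polynomials in $\tau$ of degree at most $n$ at vertices $1,2,3$, and those of degree less than $n$ at vertex $4$. The maps out of $3$ are identities, $4\to1$ is the inclusion, and $4\to2$ is multiplication by $\tau$.

An element of $\operatorname{Hom}(L_m,L_n)$ has $f_1=f_2=f_3=:f$, and $f_4$ is the restriction of $f$. The edge $4\to2$ gives $f(\tau^k)=\tau^kf(1)$ for $k\le m$. If $m>n$, the degree bound on $f(\tau^m)$ forces $f(1)=0$, so $f=0$. With $\rho=(1,1,1,0)$ and $\delta=(1,1,1,1)$, we therefore have

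$$\begin{gathered}\dim L_n=\rho+n\delta,\qquad \operatorname{Hom}(L_m,L_n)=0\quad(m>n),\\ \langle\rho,\rho\rangle=\langle\rho,\delta\rangle=1,\qquad\langle\delta,\rho\rangle=-1,\qquad\langle\delta,\delta\rangle=0.\end{gathered}\tag{6}$$

*Step 2: the threshold.* This step uses only (6). The sizes (4) say that $\dim P=b\rho+p\delta$ and $\dim Q=e\rho+q\delta$. Hence

$$\langle\dim P,\dim Q\rangle=b(q+e)-pe .$$

If this is positive, (3) always has a nonzero solution.

Otherwise we exhibit a pair with $\operatorname{Hom}=0$. If $e=1$, then $p\ge b(q+1)$. Write $p=m_1+\dots+m_b$ with every $m_k>q$, and take $P=\bigoplus_k L_{m_k}$ and $Q=L_q$. If $b=1$, then $q\le e(p-1)$. Write $q=n_1+\dots+n_e$ with $0\le n_k<p$, and take $P=L_p$ and $Q=\bigoplus_k L_{n_k}$. Theorem 5 concludes. ∎

**Proof of Theorem 6.** *Dynkin graphs.* By Gabriel (1972), there are finitely many indecomposable complex representations $T_1,\dots,T_s$ up to isomorphism. Every representation is a direct sum of these, and $\operatorname{Hom}$ is additive. So the condition of Theorem 5 holds exactly when

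$$\dim P=\sum_k a_k\dim T_k,\qquad \dim Q=\sum_l a'_l\dim T_l$$

for nonnegative integers such that $a_k=0$ or $a'_l=0$ whenever $\operatorname{Hom}(T_k,T_l)\ne0$. This is a counting rule.

*Other graphs.* Now $\Gamma$ has an induced extended Dynkin subgraph: a shortest cycle if there is a cycle, and otherwise a subtree of type $\tilde{\mathsf D}$ or $\tilde{\mathsf E}$. Set all sizes outside this subgraph to zero.

We use the following facts about an extended Dynkin quiver without oriented cycles (Crawley-Boevey, 1992, Sections 4, 7 and 9). Let $\delta$ be its minimal positive radical vector. Let $\rho$ be the dimension vector of the indecomposable projective representation at a vertex where $\delta$ equals $1$. The *defect* of a representation $T$ is $\langle\delta,\dim T\rangle$.

- The values of the form in (6) hold.
- For each $n\ge0$, there is an indecomposable $L_n$ of dimension $\rho+n\delta$.
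- Every nonzero subrepresentation of an indecomposable of negative defect has negative defect.

Each $L_n$ has defect $-1$. The image of a nonzero map $L_m\to L_n$ has defect at most $-1$. Its kernel then has defect at least $0$, so the kernel is zero and $m\le n$. This proves all of (6).

By Step 2 above with $e=1$, a counting rule would define the relation $b(q+1)\le p$ in Presburger arithmetic. Taking $b=q+1$ and the least such $p$ would define the set of squares. But Presburger-definable sets of natural numbers are eventually periodic (Ginsburg and Spanier, 1966). ∎

### B.3. Proofs for Section 4

#### B.3.1. The treatment bridge

**Lemma 11** *Let $x,z,w,\zeta$ be random vectors. Suppose that matrices with $r$ columns satisfy*

$$M_{zw}=\gamma_z\gamma_w^\top=\gamma'_z\gamma_w'^\top,\quad M_{xw}=\gamma_x\gamma_w^\top=\gamma'_x\gamma_w'^\top,\quad M_{\zeta x}=\lambda\gamma_x'^\top,\quad M_{\zeta z}=\lambda\gamma_z'^\top .$$

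*If $\gamma_z$ and $\gamma_w$ have rank $r$, then some $\Pi$ solves $\gamma_x=\Pi\gamma_z$, and every solution satisfies $\operatorname{cov}(\zeta,x-\Pi z)=0$.*

**Proof** A solution exists because $\gamma_z$ has full column rank. It satisfies $M_{xw}=\Pi M_{zw}$, so $(\gamma'_x-\Pi\gamma'_z)\gamma_w'^\top=0$. Since $M_{zw}$ has rank $r$, so does $\gamma'_w$. Hence $\gamma'_x=\Pi\gamma'_z$, and the claim follows. ∎

#### B.3.2. Circuits

A *register* is an observed node without parents. A *test* consists of new observed nodes and a list of exclusions. One of its nodes is a childless scalar *output* $t$. There are three kinds of test.

- A **multiplier** consists of the vertices and hinges of the hinge network with edges $13,14,23,24,t3$. It lists these five pairs.
- A **comparator** $[B\le I]$, for disjoint nonempty sets of nodes $B$ and $I$, is a single node $t$ with parents $B$. It lists the pairs $\{t,i\}$ for $i\in I\cup\mathrm{pa}(I)$. Each node of $B$ is said to be *compared* with each node of $I$.
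- A **guard** of a pair $\{v,w\}$ consists of $t$ and its only parent, a parentless scalar $h$. It lists no pairs, and $h$ counts as compared with $v$ and $w$. Guards are used only for Theorem 10.

In an *ordinary* comparator, $B\cup I$ consists of registers and at most one non-output node of a multiplier. No register may be compared with both a vertex and that vertex's hinge. The only other comparators we use are the three *special* ones,

$$[\{W,o\}\le\{K\}],\qquad[\{K\}\le\{W\}],\qquad[\{W\}\le\{Z\}],$$

where $K$ is a register and $o$ is a new scalar register.

Call the registers and the nodes of tests *auxiliary*. Partition the tests into nonempty groups $C_1,\dots,C_m$. The resulting *circuit* is the following proximal diagram. Add the nodes $U,Z,W,X,Y$, with edges $U\to Z,W,X,Y$ and $X\to Y$. Add parentless observed scalars $N_1,\dots,N_m$, with edges $N_i\to Y$. The bidirected edges are exactly these.

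1. Among the auxiliary nodes and $Z,W$, two nodes that both lack observed parents are joined if and only if they are compared, except that $Z$ and $W$ are never joined. Every other pair of these nodes is joined unless a test lists it.
2. $N_i$ is joined to $X$, to $Y$, and to the outputs in $C_i$.
3. $Y$ is joined to $W$ and to every auxiliary node that is not an output.

If there are no special comparators, deleting $U,Z,W$ gives the *reduced circuit*.

Each test has homogeneous linear *equations* in the unknowns $D_v$ of its own nodes. For a multiplier they are (5) on its five edges. For a comparator they are $D_tM_{B,\,I\cup\{X\}}=0$. A guard has none.

A test *passes* at $d$ if, for almost every $\theta$, all solutions have $D_t=0$. Otherwise it *fails*. Applying (F1) to the system with and without the equations $D_t=0$ shows that a failing test has a solution with $D_t\ne0$ for almost every $\theta$. Guards always fail.

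**Lemma 12 (When tests pass)**

1. *An ordinary comparator passes if and only if $d_B\le d_I$.*
2. *Under the order condition, the three special comparators all pass if and only if $d_K=d_W=d_U$.*
3. *A multiplier with sizes (4), $\min(b,e)=1$ and $d_{H_t}=p+b$ passes if and only if $b(q+e)\le pe$.*

**Proof** (1) Here $M_{BX}=0$. A register compared with a vertex is not joined to its hinge, so $M_{BI}=\Psi_{BI}$. This is a free block, of generic rank $\min(d_B,d_I)$.

(2) The matrix of the first comparator consists of a free block with $d_K$ columns and the column $M_{BX}$, which is generically nonzero. It has $d_W+1$ rows, so the test passes exactly when $d_W\le d_K$. The second passes exactly when $d_K\le d_W$. The third has matrix $\gamma_W(\gamma_Z^\top,\gamma_X^\top)$, of generic rank $d_U$, and passes exactly when $d_W=d_U$.

(3) The edge $t3$ contributes $f_tP_{t3}=Q_{t3}f_3$, where $P_{t3}$ is square and generically invertible. If the inequality holds, Lemma 7 gives $f_3=0$, so $f_t=0$.

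Otherwise the four-cycle has a nonzero solution. Generically $P_{13}$ is invertible and $Q_{14}$ is injective, and $P_{23}$ is invertible as well. Thus $f_3=0$ would force $f_1=f_2=0$ and then $f_4=0$, so $f_3\neq0$. The row $Q_{t3}$ is a free block that does not occur in the cycle. For almost every value of it, $f_t=Q_{t3}f_3P_{t3}^{-1}\ne0$. ∎

**Proposition 13 (Identification in a circuit)** *In a circuit, $\beta$ is identified at $d$ if and only if the order condition holds and every group contains a passing test. Otherwise, for almost every $\theta$, there is a continuous path of compatible parameters through $\theta$ on which the effect takes all values near $\beta$. The same holds for reduced circuits, without the order condition.*

**Proof** Write $\xi'_Y=\xi_Y+\Delta X+\sum_i\nu_iN_i$, where $\Delta=\beta-\beta'$.

*Step 1: exclusions with at most one child of $U$.* For these, Lemma 3 requires $\operatorname{cov}(\xi'_v,\xi'_w)=0$. This is automatic if neither node has observed parents. Four cases remain.

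(a) The pairs listed by a multiplier give (5), since its hinges are not joined to each other.

(b) For a comparator, the candidate residuals of $I\cup\mathrm{pa}(I)$ are an invertible linear transformation of those nodes. The listed pairs thus say that $\xi'_t$ is uncorrelated with those nodes. This holds for $\xi_t$, and $M_{B,\mathrm{pa}(I)}=0$. So the condition is $D_tM_{BI}=0$.

(c) Let $v$ be an auxiliary node with parents. Its parents are uncorrelated with every $N_i$, and all of them except $W$ are uncorrelated with $X$. The exclusions $\{v,N_i\}$ are therefore automatic. The exclusions $\{v,X\}$ contribute only the comparator equations $D_tM_{BX}=0$.

(d) Let $t$ be an output in $C_i$. Given (c), $\operatorname{cov}(X,\xi'_t)=0$ and $\operatorname{cov}(N_l,\xi'_t)=\Psi_{N_lt}$, which vanishes for $l\neq i$. The exclusion $\{t,Y\}$ becomes

$$\nu_i\Psi_{N_it}+D_tc_t=0,\qquad c_t:=\operatorname{cov}(\mathrm{pa}(t),\xi_Y).\tag{7}$$

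Together, these exclusions are equivalent to the test equations and (7).

*Step 2: exclusions between children of $U$.* These are $XZ$, $XW$, $ZW$, $YZ$ and $YX$. Put $\tilde\gamma_Y=\gamma_Y+\Delta\gamma_X$. Then

$$\operatorname{cov}(\xi'_Y,Z)=\tilde\gamma_Y\gamma_Z^\top,\qquad \operatorname{cov}(\xi'_Y,X)=\tilde\gamma_Y\gamma_X^\top+\Delta\Psi_{XX}+\sum_i\nu_i\Psi_{N_iX}.$$

Under the order condition, $\gamma_Z$ and $\gamma_W$ generically have rank $d_U$. For any compatible parameter, Lemma 11 with $\zeta=\xi'_Y$ gives $\operatorname{cov}(\xi'_Y,X-\Pi Z)=0$, that is,

$$\Delta\Psi_{XX}+\sum_i\nu_i\Psi_{N_iX}=0.\tag{8}$$

Conversely, if (8) holds, all five exclusions are satisfied by taking $\gamma'_Y=\tilde\gamma_Y$ and keeping the other loadings. In a reduced circuit, (8) is simply the exclusion $\{X,Y\}$.

*Step 3: identification.* Suppose the order condition holds and every group has a passing test. Generically $\Psi_{N_it}\ne0$ for the outputs in $C_i$, so (7) gives $\nu_i=0$ for all $i$. Then (8) gives $\Delta=0$.

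*Step 4: every test in some group $C_i$ fails.* For each output $t$ in $C_i$, the test equations do not involve the free block $\Psi_{\mathrm{pa}(t),Y}$. The vector $c_t$ is this block plus terms that do not involve it. By Fubini's theorem, for almost every $\theta$ the test has a solution with $D_tc_t\ne0$.

Given $\Delta$, put $\nu_i=-\Delta\Psi_{XX}/\Psi_{N_iX}$. Different tests have disjoint unknowns, so we can scale the solution of each test in $C_i$ to satisfy (7). Set all other unknowns to zero. By Steps 1 and 2, every exclusion is satisfied. The resulting $\Psi'$ is continuous in $\Delta$ and equals the true noise covariance at $\Delta=0$. It is therefore positive definite for small $\Delta$.

*Step 5: the order condition fails.* Choose a unit vector $k$ with $\gamma_Zk=0$ or $\gamma_Wk=0$. For almost all $\gamma_X,\gamma_Y$, both $\gamma_Xk$ and $\gamma_Yk$ are nonzero. Set all $\nu_i$ and all auxiliary $D_v$ to zero. For small $\Delta$, define

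$$\sigma=\frac{\Delta\Psi_{XX}}{(\tilde\gamma_Yk)(\gamma_Xk)},\qquad g=(\mathrm{Id}+\sigma kk^\top)^{1/2},$$

$$\gamma'_X=\gamma_Xg,\qquad\gamma'_Y=\tilde\gamma_Yg,\qquad\gamma'_Z=\gamma_Zg^{-1},\qquad\gamma'_W=\gamma_Wg^{-1}.$$

The factors $g$ cancel for $XZ$, $XW$ and $YZ$. The exclusion $ZW$ holds because $g^{-2}-\mathrm{Id}$ is a multiple of $kk^\top$. The exclusion $YX$ holds by the choice of $\sigma$. Positive definiteness follows as in Step 4. ∎

#### B.3.3. Encoding integer equations

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). From a program enumerating $\mathcal E$, one can compute an integer polynomial $F$ such that $r\in\mathcal E$ if and only if $F(r,x_1,\dots,x_n)=0$ has a solution in positive integers. By naming the partial products in its monomials, we obtain an equivalent *system* of linear equations and equations $z=xy$ in positive integers.

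**Lemma 14 (Encoding)** *Given a system and $s\in\{0,1\}$, one can compute registers, multipliers and ordinary comparators, with a designated register for each unknown, such that the following holds. Sizes of the designated registers solve the system if and only if they extend to sizes of all these nodes at which every test passes (for $s=0$) or every test fails (for $s=1$).*

**Proof** For each equation $z=xy$, take two multipliers. We want their sizes to be as in Lemma 12(3), with

$$(b,p,e,q)=(x,\ z+x-s,\ 1,\ y)\qquad\text{and}\qquad(b,p,e,q)=(1,\ y+1,\ x,\ z+s).$$

All these sizes are positive and are linear in $x,y,z$ up to constants. At these sizes, the first multiplier passes exactly when $xy+s\le z$, and the second exactly when $z+s\le xy$.

For each non-output node $v$ of a multiplier, add a new register $v^*$ and the equation $d_v=d_{v^*}$. Add a linear equation giving $v^*$ the wanted size.

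Now rewrite each linear equation among registers. Move negative terms to the other side, add $1$ to both sides, and expand each side into a sum of single unknowns and ones. Replace each one by a new scalar register. Replace each occurrence of an unknown by a new register, together with an equation equating it to the original.

All linear equations now have the form $d_B=d_I$ for disjoint nonempty sets. For each of them, add the comparators $[B\le I]$ and $[I\le B]$. If $s=1$, add a new scalar register to the left side of each comparator. The two comparators pass exactly when $d_B+s\le d_I$ and $d_I+s\le d_B$, respectively. No register is compared with both a vertex and its hinge.

For integers $u,u'$, consider the inequalities $u+s\le u'$ and $u'+s\le u$. For $s=0$, both hold exactly when $u=u'$. For $s=1$, both fail exactly when $u=u'$. So the comparators all have the required outcome exactly when the linear equations hold. In that case the multipliers have the wanted sizes, and they all have the required outcome exactly when every equation $z=xy$ holds. ∎

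**Proof of Theorem 8.** (1) Apply Lemma 14 with $s=0$ to the system for $\mathcal E$. Let $K$ be the register of $r$, add the three special comparators, and put each test in its own group.

If $\beta$ is identified at $d$, Proposition 13 shows that the order condition holds and every test passes. Lemma 12(2) gives $d_U=d_K$, and Lemma 14 gives $d_K\in\mathcal E$. Conversely, for $r\in\mathcal E$, take the sizes from Lemma 14 and put $d_U=d_Z=d_W=r$. Every test passes, so $\beta$ is identified.

(2) Let $\mathcal E$ be $\{1\}$ if the program halts and empty otherwise. Apply Lemma 14 with $s=1$, treating $r$ as an unknown. Use no special comparators, and put all tests in one group. By Proposition 13, the order condition is insufficient exactly when some sizes make every test fail. This happens exactly when the system is solvable, that is, when the program halts.

The last assertions follow from the construction and Proposition 13. ∎

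**Proof of Corollary 9.** By (F3), the questions lie in the stated classes. Theorem 8(2) reduces non-halting to (Q1). Theorem 8(1) reduces nonemptiness of an enumerable set to (Q2), and the question whether it contains every positive integer to (Q3). These three problems are complete for $\Pi^0_1$, $\Sigma^0_1$ and $\Pi^0_2$ (Soare, 1987).

The instances derivable in a calculus are recursively enumerable, while sets complete for $\Pi^0_1$ or $\Pi^0_2$ are not. Finally, take an undecidable $\mathcal E$ in Theorem 8(1). A computable bound on the least identifying size would let us decide $\mathcal E$ by a finite search, using (F3). ∎

#### B.3.4. Independent errors

**Proof of Theorem 10.** Membership in $\Pi^0_1$ follows from (F3). We reduce from non-halting.

*Step 1: removing bidirected edges.* Take the registers and tests from the proof of Theorem 8(2). Call a pair *essential* if it is compared in a comparator, or if it is $\{H_v,w\}$ for adjacent vertices $v,w$ of a multiplier. The test equations depend on $\theta$ only through the blocks of $\Psi$ at essential pairs. Add one guard for each essential pair, put all tests in one group, and let $G$ be the reduced circuit.

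Form $G^\circ$ by replacing the bidirected edges of $G$ with hidden parentless nodes, none declared scalar. An essential pair $\{v,w\}$ with guard $h\to t$ receives one such node $L$, with children $v,w,h,t$. Each joined pair that does not lie in one of these quadruples receives its own hidden common parent.

Absorbing the hidden nodes into the noises maps the parameters of $G^\circ$ polynomially to parameters of $G$. This map preserves the observed covariance and the observed coefficients. So the test equations, (7) and (8) hold for compatible parameters of $G^\circ$. Also $\Psi_{N_1t}\ne0$ almost everywhere. To identify $\beta$, it therefore suffices to show that $D_t=0$ for one output $t$.

*Step 2: the program does not halt.* Fix any dimension vector of $G^\circ$.

Suppose first that $d_L\ge\min(d_v,d_w)$ for every essential pair. Then the essential blocks of $\Psi$ jointly take all possible values. By Lemma 14, some comparator or multiplier passes in $G$. By (F2), it forces $D_t=0$ for almost every parameter of $G^\circ$.

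Suppose instead that $d_L<\min(d_v,d_w)$ for some essential pair with guard $h\to t$. Label the pair so that $v$ has no observed parent. In $G$, neither $v$ nor $h$ is equal or joined to a parent of $w$. In $G^\circ$, the only common hidden parent of any two of $v,w,h,t$ is $L$. Hence, for any compatible parameter, the covariance identities of Lemma 11 hold with $(x,z,w,\zeta)=(h,v,w,\xi'_t)$ and the loadings on $L$. The rank conditions hold generically.

Thus $\xi'_t$ is uncorrelated with $h-\Pi v$. The same holds for $\xi_t$, and subtracting gives

$$0=D_t\operatorname{cov}(h,h-\Pi v)=D_t\big(\operatorname{var}(h)-\gamma_h\gamma_h^\top\big).$$

The last factor is positive because $h$ has its own noise, so $D_t=0$. In both cases $\beta$ is identified.

*Step 3: the program halts.* Choose observed sizes at which every test of $G$ fails. Give each hidden node the total size of its children. It can then contribute any positive definite covariance on its children, and for almost every parameter its contribution is positive definite.

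The sums of these contributions and the individual noise covariances form an open subset of the noise covariances of $G$, being the image of an open set under a surjective linear map. By (F2) and Proposition 13, almost every parameter of $G^\circ$ maps to a point of this open set through which there is a compatible path that changes $\beta$. Nearby points of the path also come from $G^\circ$. So $\beta$ is not identified at these sizes.

*Step 4: hiding the vector-valued nodes.* Hide every observed node $v$ of $G^\circ$ that is not declared scalar. Give it three clean proxies $v_k=\Lambda_kv+\varepsilon_{v_k}$, none declared scalar. If each has size at least $d_v$, then generically every $\Lambda_k$ has full column rank.

For $k\ne l$, the matrix $M_{v_kv_l}=\Lambda_kM_{vv}\Lambda_l^\top$ has rank $d_v$ and the column space of $\Lambda_k$. Any compatible parameter thus has $\Lambda'_k=\Lambda_kg_k$ with $g_k$ invertible, and $g_kM'_{vv}g_l^\top=M_{vv}$ for all $k\ne l$. These equations force $g_1=g_2=g_3$.

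After a change of basis of each such $v$, which does not affect $\beta$, we have $\Lambda'_k=\Lambda_k$ and $M'_{vv}=M_{vv}$. Left inverses of the $\Lambda_k$ show that all other covariances between the observed nodes of $G^\circ$ agree as well. Conversely, any compatible parameter of $G^\circ$ extends by keeping the proxy equations. The compatible values of $\beta$ are therefore the same in both diagrams.

The final diagram has the required form. In it, $\beta$ is identified at every permitted dimension vector exactly when the program does not halt. The claim about calculi follows as in Corollary 9. ∎
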